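\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dv}{div}

\title{Isotonic shrinkage of singular values: an oracle inequality for every matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Isotonic shrinkage of singular values}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Most methods for denoising a matrix keep the singular vectors of the observation and modify its singular values. The best modification, the oracle, depends on the unknown signal. It is known how to imitate the oracle in high-dimensional limits, under assumptions on the spectrum of the signal. In this paper we determine, up to one logarithmic factor, what this imitation costs in finite samples and for an arbitrary signal. For an $m\times n$ matrix with $m\leq n$ and Gaussian noise of variance $\sigma^2$, we prove that the isotonic regression of Stein's corrected singular values has a risk within $C\sigma^2m\log(2m)$ of the oracle risk. No estimator can guarantee less than $\sigma^2m$. Thus a single estimator, with no tuning parameter, is within this additive term of the minimax risk on every orthogonally invariant class, and of the Bayes risk for every orthogonally invariant prior.
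\\
\\
{\bf Keywords:} matrix denoising, multitask regression, singular value shrinkage, empirical Bayes, isotonic regression, oracle inequalities.
\end{abstract}

\section{Introduction}

Recovering a matrix from a noisy copy is a basic step in principal component analysis and in multitask learning. Nearly all the methods in use change only the singular values of the data. They truncate them~\cite{Bunea}, soft-threshold them~\cite{KLT,DG}, or apply a nonlinear function derived from random matrix theory~\cite{Shabalin,GD,Bun}. These methods share a benchmark: the oracle that sees the signal and chooses the best singular values.

How closely can an estimator follow this oracle? The available answers are asymptotic. They assume either that the rank of the signal is fixed~\cite{Shabalin,Nadakuditi,GD}, or that its rescaled spectrum has a limit~\cite{Bun,Troiani,Pourkamali}. The finite-sample results compare the estimator with weaker benchmarks, such as the best low-rank or the best linear approximation. For $m\times m$ matrices, we know of no bound on the distance to the oracle that holds for all signals and improves on the trivial order $m^2$.

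We show that the right order is $m$, up to a logarithm, and that it is attained by an estimator that goes back in essence to Stein. In Section~\ref{section_model} we define the problem and review earlier work. In Section~\ref{section_theory} we state the upper and lower bounds, draw their consequences for minimax and Bayesian estimation, and give the proofs.

\section{Model and estimators}
\label{section_model}

We first describe the denoising model and its oracles, then recall how multitask regression reduces to it. The last subsection reviews known shrinkage methods.

\subsection{Matrix denoising}
\label{subsection_denoising}

Let $1\leq m\leq n$. We observe the real $m\times n$ matrix
$$ Y=B+\sigma Z, $$
where $B$ is unknown, $\sigma>0$ is known, and the entries of $Z$ are i.i.d.\ $\mathcal N(0,1)$. The risk of an estimator $\tilde B$ is $R(\tilde B,B)=\E\|\tilde B-B\|_F^2$. We write $|\cdot|$ for the Euclidean norm of a vector.

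Let $Y=\sum_{k=1}^m y_ku_kv_k^T$ be the singular value decomposition. Almost surely $y_1>\dots>y_m>0$. For $d\in\R^m$ put $Y[d]=\sum_k d_ku_kv_k^T$, and let $\xi_k=u_k^TBv_k$. The matrices $u_kv_k^T$ are orthonormal, so
\begin{equation}
\label{pythagoras}
\|Y[d]-B\|_F^2=\|Y[\xi]-B\|_F^2+|d-\xi|^2 .
\end{equation}
Hence $Y[\xi]$ is the oracle, and its risk is
$$ R_{\rm or}(B)=\E\min_{d\in\R^m}\|Y[d]-B\|_F^2 .$$

A weaker oracle knows only the singular values of $B$. Let $\pi_B$ be the law of $O_1BO_2^T$, where $O_1$ and $O_2$ are independent uniform orthogonal matrices, and let $R_{\rm eq}(B)$ be the Bayes risk for the prior $\pi_B$. The posterior mean commutes with orthogonal transformations. When $Y$ is diagonal, it is therefore unchanged if we flip the signs of the $k$-th row and the $k$-th column together, or the sign of a column of index larger than $m$. This forces it to be diagonal. So the posterior mean is $Y[\bar\xi]$, with $\bar\xi=\E(\xi|Y)$, and
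\begin{equation}
\label{twooracles}
R_{\rm or}(B)\leq R_{\rm eq}(B)\leq\int R(\tilde B,B')\,\pi_B({\rm d}B')\quad\text{for every estimator }\tilde B .
\end{equation}

\subsection{Multitask regression}

Suppose that we observe $Y'=X\Theta+\sigma Z'$, with a deterministic design $X$ and a standard Gaussian matrix $Z'$. Let the columns of $P$ be an orthonormal basis of the range of $X$. Then $P^TY'$ is sufficient, and it follows the denoising model with $B=P^TX\Theta$, after a transposition if necessary. Moreover $\|P\tilde B-X\Theta\|_F=\|\tilde B-B\|_F$. Our results thus apply to the prediction error under any design, $m$ being the smaller of ${\rm rank}(X)$ and the number of tasks.

\subsection{Shrinkage of singular values}

Rank penalization and nuclear norm penalization satisfy finite-sample oracle inequalities~\cite{Bunea,KLT}. They bound the risk by the error of a rank $r$ approximation plus a multiple of $\sigma^2r(m+n)$. Donoho and Gavish~\cite{DG} computed the worst-case risk of optimally tuned soft thresholding. For square matrices it is up to three times their lower bound for general estimators.

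Sharp comparisons are known with linear rules. For $m=1$, the James--Stein estimator is within $2\sigma^2$ of the best linear shrinkage~\cite{DJ}. Matsuda~\cite{Matsuda} proved an analogue for the matrix estimator of Efron and Morris~\cite{EM}. Its remainder has order $\sigma^2m^2$, which is useful when $n$ is much larger than $m$.

The nonlinear oracle has been studied through random matrix theory. When the rank is fixed and $m,n\to\infty$ proportionally, explicit shrinkers reach the oracle loss to first order~\cite{Shabalin,Nadakuditi,GD}. Romanov and Gavish~\cite{RG} rescaled such a shrinker for ranks proportional to $m$, and found numerically that it is not quite minimax. In that regime the optimal rule involves the Hilbert transform of the limiting spectrum of $Y$. This was discovered for covariance matrices by Ledoit and P\'ech\'e~\cite{LP}, and extended to additive noise in~\cite{Bun,Troiani,Pourkamali}; see~\cite{He} for non-Gaussian noise. The closest quantitative result that we know is due to Cipolloni, Erd\H{o}s, Henheik and Schr\"oder~\cite{CEHS}. For square matrices, it gives the optimal concentration of quantities such as $\xi_k$. It requires an operator norm $\|B\|=O(\sigma\sqrt n)$ and an index $k$ in the bulk of the spectrum.

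Much earlier, Stein~\cite{Stein73} derived a finite-sample correction from his unbiased risk estimate. Up to the coefficient of $1/y_k$, it reads
\begin{equation}
\label{stein}
S_k=y_k-\sigma^2\Biggl(\frac{n-m}{y_k}+\sum_{l\neq k}\frac{2y_k}{y_k^2-y_l^2}\Biggr).
\end{equation}
These values explode when two singular values are close, and they can be negative or out of order. In the parallel problem for covariance matrices, Stein proposed to restore the order by pooling adjacent values~\cite{Stein86}. The resulting estimator is known to perform well in simulations, but the pooling step makes it hard to analyse~\cite{RV}.

\section{Theoretical analysis}
\label{section_theory}

We study the least squares version of Stein's pooling. The analysis does not use a limiting spectrum. It rests on two facts: the posterior mean $\bar\xi$ is always ordered, and $\bar\xi-S$ is proportional to the score of the singular values.

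\subsection{Theorems}

Let $\cK=\{d\in\R^m:d_1\geq\dots\geq d_m\geq0\}$. With $S$ given by~\eqref{stein}, define
$$ \hat\xi=\mathop{\rm argmin}_{d\in\cK}|d-S|^2,\qquad \hat B=Y[\hat\xi]. $$
The vector $\hat\xi$ is the positive part of the output of the pool-adjacent-violators algorithm~\cite{RWD}. Given the singular values, it takes $O(m^2)$ operations to compute.

\begin{theorem}
\label{thm_upper}
There is an absolute constant $C$ such that, for all $1\leq m\leq n$ and all $B\in\R^{m\times n}$,
$$ \E\|\hat B-B\|_F^2\leq \E\min_{d\in\R^m}\|Y[d]-B\|_F^2+C\sigma^2m\log(2m). $$
\end{theorem}

The remainder is optimal up to the logarithm, even against the weaker oracle.

\begin{theorem}
\label{thm_lower}
For all $1\leq m\leq n$ and every estimator $\tilde B$,
$$ \sup_B\bigl\{R(\tilde B,B)-R_{\rm or}(B)\bigr\}\geq\sup_B\bigl\{R(\tilde B,B)-R_{\rm eq}(B)\bigr\}\geq\sigma^2m .$$
\end{theorem}

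Call a set of matrices, or a prior, \emph{invariant} if it is preserved by all the maps $B\mapsto O_1BO_2^T$ with $O_1,O_2$ orthogonal. An invariant set that contains $B$ supports $\pi_B$, and an invariant prior is a mixture of the priors $\pi_B$. So Theorem~\ref{thm_upper} and~\eqref{twooracles} give the following result.

\begin{corollary}
\label{cor}
For every nonempty invariant set $\mathcal B$ and every invariant prior $\pi$,
\begin{align*}
\sup_{B\in\mathcal B}R(\hat B,B)&\leq\inf_{\tilde B}\sup_{B\in\mathcal B}R(\tilde B,B)+C\sigma^2m\log(2m),\\
\int R(\hat B,B)\,\pi({\rm d}B)&\leq\inf_{\tilde B}\int R(\tilde B,B)\,\pi({\rm d}B)+C\sigma^2m\log(2m),
\end{align*}
where the infima are over all estimators.
\end{corollary}

\begin{remark}
Theorem~\ref{thm_upper} makes no assumption on the rank, the norm or the spectral gaps of $B$, and its remainder does not depend on $n$. In the regime of~\cite{Bun,Troiani,Pourkamali} the Bayes risk has order $\sigma^2mn$. There, $\hat B$ attains it with a relative error $O(\log(2m)/n)$.
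\end{remark}

\begin{remark}
Rank constraints, Schatten balls and their intersections are invariant sets. On each of them, $\hat B$ is asymptotically minimax with the exact constant as soon as the minimax risk is large compared with $\sigma^2m\log(2m)$. For example, the minimax risk over matrices of rank at most $r$ is at least $\sigma^2r(m+n-r-1)$ by Theorem~9 of~\cite{DG}. For $n\geq2$ and all $1\leq r\leq m$ simultaneously, $\hat B$ is thus minimax up to a factor $1+O(m\log(2m)/(rn))$.
\end{remark}

\begin{remark}
We do not know whether another estimator can remove the logarithm, and we have not tried to make $C$ small. Also, for a nearly square matrix of bounded rank, the remainder is larger than the oracle risk. In that case Theorem~\ref{thm_upper} does not replace the results of~\cite{Shabalin,Nadakuditi,GD}.
\end{remark}

\subsection{Proof}

By scaling we take $\sigma=1$. Put $\nu=n-m$. The letter $C$ denotes absolute constants that may change from line to line. For $0\leq j\leq m$, let $\one_j\in\R^m$ have its first $j$ coordinates equal to $1$ and the others equal to $0$.

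The plan is as follows. Lemma~\ref{lem_reduction} bounds the excess risk by the correlation of $\hat\xi$ with a score vector, and Lemma~\ref{lem_exp} is an exponential inequality for this score. We then write $\hat\xi$ as an integral over its level sets, each of which selects a rank. Lemmas~\ref{lem_test} to~\ref{lem_cost} are deterministic. They locate the selected cut in the spectrum, and show that singular values cannot crowd around it. This bounds the price of selection at each level by a local scale, and these scales integrate to $O(m)$.

\subsubsection{The score of the singular values.}
Let $\alpha$ range over the linear forms $y_k-y_l$ and $y_k+y_l$ for $k<l$, and the forms $y_k$, each of the latter repeated $\nu$ times. Put $W(y)=\prod_\alpha\alpha(y)$, so that
$$ S=y-\nabla\log W(y). $$
The cone $\cK$ is generated by $\one_1,\dots,\one_m$. With $\hat\xi_{m+1}=0$, the optimality conditions for the projection give, for $1\leq i\leq m$,
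\begin{equation}
\label{kkt}
\langle S-\hat\xi,\one_i\rangle\leq0,\quad\text{with equality if }\hat\xi_i>\hat\xi_{i+1}.
\end{equation}
Since $\alpha(\one_i)\geq0$ for all $\alpha$, we have $\langle S,\one_i\rangle\leq iy_1$. The equality in~\eqref{kkt} at the first jump of $\hat\xi$ then shows that $0\leq\hat\xi_k\leq y_1$ for all $k$.

The second part of the next lemma is an analogue of the bound of Meyer and Woodroofe~\cite{MW} on the risk of a shape-restricted regression by its degrees of freedom.

\begin{lemma}
\label{lem_reduction}
The vector $y$ has a density on $\cK$ of the form
$$ q(y)=W(y)\exp\bigl(\Lambda(y)-|y|^2/2\bigr),$$
where $\Lambda$ is smooth and convex on $\R^m$ and is invariant under permutations and sign changes. Let $\varepsilon=-\nabla\log q(y)$. If $f:\cK\to\R^m$ is bounded and Lipschitz, and $f_m=0$ when $y_m=0$, then
\begin{equation}
\label{ibp}
\E\langle\varepsilon,f(y)\rangle=\E\dv f(y).
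\end{equation}
Moreover $\E(|\varepsilon|y_1)<\infty$, and
\begin{equation}
\label{reduction}
\E|\hat\xi-\xi|^2\leq\E\langle\varepsilon,\hat\xi\rangle .
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
The law of $(y,\xi)$ depends only on the singular values of the signal, so we may replace $B$ by $B'\sim\pi_B$. As $\|B'\|_F$ is constant and ${\rm Tr}(Y^TB')=\langle y,\xi\rangle$, the law of $(Y,B')$ is proportional to $\exp(\langle y,\xi\rangle-|y|^2/2)\dd Y\,\pi_B({\rm d}B')$. For fixed $Y$, the image of $\pi_B$ under $B'\mapsto\xi$ is the law $\mu$ of the diagonal of $B'$. This law has compact support and is invariant under permutations and sign changes. The image of ${\rm d}Y$ under $Y\mapsto y$ is proportional to $W(y)\dd y$ on $\cK$, by the usual Jacobian of the singular value decomposition. Hence the law of $(y,\xi)$ is proportional to
$$ W(y)\exp\bigl(\langle y,\xi\rangle-|y|^2/2\bigr)\dd y\,\mu({\rm d}\xi). $$
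This gives the form of $q$, with $\Lambda(y)=\log\int e^{\langle y,\xi\rangle}\mu({\rm d}\xi)$ plus a constant. The function $q$ and its gradient have Gaussian decay, so $\E(|\varepsilon|y_1)<\infty$. Also, $q$ vanishes on the faces $y_k=y_{k+1}$ of $\cK$. The divergence theorem therefore gives~\eqref{ibp}.

By differentiating $\Lambda$, we see that $\bar\xi=\E(\xi|y)=\nabla\Lambda(y)$ is bounded and Lipschitz, and that
$$ \varepsilon=S-\bar\xi,\qquad \dv\bar\xi=\E\bigl(|\xi-\bar\xi|^2\,\big|\,y\bigr). $$
The gradient of a convex function is monotone. Comparing $y$ with its image under a transposition or a sign change gives $(\bar\xi_k-\bar\xi_l)(y_k-y_l)\geq0$ and $\bar\xi_ky_k\geq0$. So $\bar\xi\in\cK$, and the projection satisfies $\langle S-\hat\xi,\bar\xi-\hat\xi\rangle\leq0$, that is, $|\hat\xi-\bar\xi|^2\leq\langle\varepsilon,\hat\xi-\bar\xi\rangle$. By symmetry, $\bar\xi_m=0$ when $y_m=0$. We may thus apply~\eqref{ibp} to $\bar\xi$, and
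$$ \E|\hat\xi-\xi|^2=\E|\hat\xi-\bar\xi|^2+\E\dv\bar\xi\leq\E\langle\varepsilon,\hat\xi-\bar\xi\rangle+\E\langle\varepsilon,\bar\xi\rangle=\E\langle\varepsilon,\hat\xi\rangle.\quad\square $$

For $w\in\R^m$ define
$$ M(w)=\max_\alpha\frac{|\alpha(w)|}{\alpha(y)},\qquad Q(w)=|w|^2+\sum_\alpha\frac{\alpha(w)^2}{\alpha(y)^2}, $$
with $M=0$ if $m=n=1$.

\begin{lemma}
\label{lem_exp}
Let $w=(w_1(y_1),\dots,w_m(y_m))$, where the $w_k$ are deterministic, nonincreasing Lipschitz functions. Then
$$ \E\Bigl[\ind\{M(w)\leq1/2\}\exp\bigl(\langle\varepsilon,w\rangle-Q(w)\bigr)\Bigr]\leq2 .$$
\end{lemma}

\noindent\textit{Proof.}
Let $D$ be the set where all the forms $\alpha$ are positive, and extend $q$ to $D$ by the same formula. If $\nu\geq1$, then $D$ is the interior of $\cK$. If $\nu=0$, then up to a null set $D$ is the union of $\cK$ and its reflection in $\{y_m=0\}$, and $q$ is even in $y_m$. In both cases $\int_Dq\leq2$.

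When $M(w)\leq1/2$ we have $y-w\in D$. The convexity of $\Lambda$ and the inequality $\log(1-t)\geq-t-t^2$, valid for $t\leq1/2$, then give
$$ \log\frac{q(y-w)}{q(y)}\geq\langle\varepsilon,w\rangle-Q(w). $$
So the expectation is at most $\int_{\cK}\ind\{M(w)\leq1/2\}\,q(y-w)\dd y$. The map $y\mapsto y-w$ is injective and has Jacobian at least $1$. This integral is thus at most $\int_Dq$. $\square$

\subsubsection{Level sets.}
Until the end of Lemma~\ref{lem_cost}, we fix $y_1>\dots>y_m>0$. For a level $c>0$, let $j(c)$ be the number of indices $k$ with $\hat\xi_k>c$. Then
\begin{equation}
\label{layer}
\hat\xi=\int_0^\infty\one_{j(c)}\dd c .
\end{equation}
It is convenient to symmetrize the spectrum. Let $\cY=\{\pm y_1,\dots,\pm y_m\}$, and let $\cP$ consist of $\cY$ together with $\nu$ copies of $0$. Two different elements $z,z'$ of $\cP$ are \emph{linked}, written $z\sim z'$, unless $z+z'=0$. Put
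$$ S(z)=z-\sum_{z'\sim z}\frac1{z-z'} .$$
Then $S(\pm y_k)=\pm S_k$ and $S(0)=0$. At level $c$, we call $y_1,\dots,y_{j(c)}$ the \emph{upper} points, and the other elements of $\cP$ the \emph{lower} points.

\begin{lemma}
\label{lem_test}
Let $h(z)$ be nonnegative and nonincreasing on the upper points, and nonpositive and nonincreasing on the lower points. Then
$$ \sum_{z\in\cP}h(z)\bigl(S(z)-c\bigr)\geq0 .$$
\end{lemma}

\noindent\textit{Proof.}
Write $j=j(c)$. List $\cP$ as $z_1\geq\dots\geq z_{m+n}$, and let $A_i=\sum_{a\leq i}(S(z_a)-c)$. For $0\leq i\leq m$, \eqref{kkt} gives
$$ A_i\leq\sum_{k\leq i}(\hat\xi_k-c)\leq\sum_{k\leq j}(\hat\xi_k-c)=A_j .$$
For $i>m$, since $S$ is odd and $c>0$, we have $A_i\leq A_{\min(m,m+n-i)}\leq A_j$. Finally, $a\mapsto h(z_a)$ is a nonnegative combination of the functions $\ind\{a\leq j\}-\ind\{a\leq i\}$. So the sum is a nonnegative combination of the numbers $A_j-A_i$. $\square$

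\subsubsection{A local scale.}
Let $\kappa=1/200$. For $x\geq0$ define
\begin{gather*}
\ell(x)=\min\Bigl\{\ell\geq1:\sum_{z\in\cY}\frac1{(|x-z|+\ell)^2}\leq\kappa\Bigr\},\\
g(x)=\sum_{z\in\cY}\frac{x-z}{(|x-z|+\ell(x))^2},\qquad
\Phi(x)=x-g(x)-\frac{\nu}{x+\ell(x)} .
\end{gather*}
The function $\Phi$ is a version of $S$ smoothed at scale $\ell$. The definition of $\ell$ is modelled on a function introduced by Biane~\cite{Biane} in the study of free convolution.

\begin{lemma}
\label{lem_scale}
For every $c>0$, the equation $\Phi(x)=c$ has a unique solution $x_c>0$. Put $\ell_c=\ell(x_c)$, and call $c$ \emph{active} if $|y_k-x_c|\leq3\ell_c$ for some $k$. Then $1\leq\ell_c\leq20\sqrt m$, the maps $y\mapsto x_c$ and $y\mapsto\ell_c$ are $C$-Lipschitz for the supremum norm, and
\begin{gather}
\label{mass}
\sum_{z\in\cP}\frac1{(|z-x_c|+\ell_c)^2}\leq3,\\
\label{area}
\int_0^\infty\ell_c\,\ind\{c\text{ is active}\}\dd c\leq Cm .
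\end{gather}
\end{lemma}

In particular, at most $3(t+\ell_c)^2$ elements of $\cP$ lie within distance $t$ of $x_c$.

\medskip
\noindent\textit{Proof.}
Clearly $\ell\leq\sqrt{2m/\kappa}=20\sqrt m$. We measure distances between pairs $(x,y)$ by $|x-x'|+\max_k|y_k-y'_k|$. By its definition, $\ell$ is $1$-Lipschitz. The partial derivatives of $(u,\ell)\mapsto u/(|u|+\ell)^2$ are bounded by $(|u|+\ell)^{-2}$ and $2(|u|+\ell)^{-2}$, so $g$ is $3\kappa$-Lipschitz. Also $g(0)=0$, and $x+\ell(x)$ is nondecreasing. Hence $\Phi(0)\leq0$ and $\Phi'\geq1/2$ almost everywhere, which gives the existence and uniqueness of $x_c$.

Where $\Phi(x)>0$ we have $\nu/(x+\ell)\leq x-g(x)\leq2x$, and so $\nu\leq2(x+\ell)^2$. This proves~\eqref{mass}. It also shows that $\Phi$ is locally $6$-Lipschitz in $(x,y)$ on the open set $\{\Phi>0\}$. Together with $\Phi'\geq1/2$, this gives the Lipschitz bounds for $x_c$ and $\ell_c$.

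For~\eqref{area} we substitute $c=\Phi(x)$, which costs a factor at most $6$. The points $x$ with $\ell(x)=1$ that correspond to active levels form a set of measure at most $6m$. It remains to bound the integral of $\ell(x)$ over $\{\ell>1\}$. Let $N(x,t)$ be the number of points of $\cY$ within distance $t$ of $x$. If $\ell=\ell(x)>1$, then
$$ \kappa=\sum_{z\in\cY}\frac1{(|x-z|+\ell)^2}\leq\frac4{\ell^2}\sum_{i\geq0}4^{-i}N(x,2^i\ell). $$
Since $\sum_{i\geq0}2^{-i/2}<4$, the point $x$ belongs to one of the sets
$$ E_i=\Bigl\{x:N\bigl(x,2^i\ell(x)\bigr)\geq\frac{\kappa}{16}\,2^{3i/2}\ell(x)^2\Bigr\},\qquad i\geq0. $$
Apply Vitali's covering lemma to the intervals of centre $x\in E_i$ and radius $2^i\ell(x)$. We obtain disjoint intervals of this family, with centres $x^a$, such that every interval of the family meets one of them that is at least half as long. So each $x\in E_i$ satisfies $\ell(x)\leq2\ell(x^a)$ and $|x-x^a|\leq3\cdot2^i\ell(x^a)$ for some $a$. Therefore
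$$ \int_{E_i}\ell(x)\dd x\leq12\cdot2^i\sum_a\ell(x^a)^2\leq C2^{-i/2}\sum_aN\bigl(x^a,2^i\ell(x^a)\bigr)\leq C2^{-i/2}m. $$
Summing over $i$ gives~\eqref{area}. $\square$

\subsubsection{Position and neighbourhood of the cut.}
In the next three lemmas the level $c$ is fixed, and we write $j=j(c)$, $x=x_c$ and $\ell=\ell_c$.

\begin{lemma}
\label{lem_location}
We have $y_k\geq x-2\ell$ for $k\leq j$, and $y_k\leq x+2\ell$ for $k>j$.
\end{lemma}

\noindent\textit{Proof.}
Suppose not. Then either (a) $j\geq1$ and $d:=x-y_j>2\ell$, or (b) $j<m$ and $d:=y_{j+1}-x>2\ell$. Let $\cN=\{z\in\cY:|z-x|\leq2d\}$. By the definition of $\ell$,
$$ 1\leq|\cN|\leq\kappa(2d+\ell)^2\leq7\kappa d^2. $$
We first check that, if $|y_k-x|\leq d$, then
\begin{equation}
\label{farfield}
\Bigl|\sum_{z\in\cY\setminus\cN,\ z\neq-y_k}\frac1{y_k-z}-g(x)\Bigr|\leq15\kappa d\leq\frac d4 .
\end{equation}
The points of $\cN$ contribute at most $2\kappa d$ to $g(x)$ in absolute value. For $z\notin\cN$ and $u=x-z$, we have $|u|>2d>4\ell$, and so
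$$ \Bigl|\frac1{y_k-z}-\frac u{(|u|+\ell)^2}\Bigr|\leq\frac{2d+2\ell}{u^2}\leq\frac{6d}{(|u|+\ell)^2}. $$
These differences sum to at most $6\kappa d$. Finally, if $-y_k\notin\cN$, the omitted term is at most $1/d\leq7\kappa d$. This proves~\eqref{farfield}.

In case (a), let $0=t_1<t_2<\cdots$ be the numbers $z-y_j$ for $z\in\cN$, $z\geq y_j$. If $t_a\leq d/2$, the corresponding point is an upper point $y_k\in[x-d,x-d/2]$, and $\nu/y_k\geq\nu/(x+\ell)$. Using $c=\Phi(x)$ and~\eqref{farfield},
$$ S_k-c\leq-\frac d4+\sum_{z\in\cN,\ z\neq\pm y_k}\frac1{z-y_k}\leq-\frac d4+\sum_{b\neq a}\frac1{t_b-t_a}. $$
In case (b), let the $t_a$ be the numbers $y_{j+1}-z$ for $z\in\cN$, $z\leq y_{j+1}$. If $t_a\leq d/2$, the corresponding point is a lower point $y_k\in[x+d/2,x+d]$, and $\nu/y_k\leq\nu/(x+\ell)$. In the same way,
$$ c-S_k\leq-\frac d4+\sum_{z\in\cN,\ z\neq\pm y_k}\frac1{y_k-z}\leq-\frac d4+\sum_{b\neq a}\frac1{t_b-t_a}. $$

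For $\eta>0$ let
$$ f(t)=\Bigl(\frac1{t+\eta}-\frac1{d/2+\eta}\Bigr)_+,\qquad H=\sum_af(t_a). $$
Since $t_1=0$, the sum $H$ goes continuously from $\infty$ to $0$ as $\eta$ goes from $0$ to $\infty$. Choose $\eta$ such that $H=d/10$. In case (a), apply Lemma~\ref{lem_test} with $h(z)=f(z-y_j)$ on the upper points and $h=0$ elsewhere. In case (b), apply it with $h(z)=-f(y_{j+1}-z)$ on the lower points and $h=0$ elsewhere. Either way,
\begin{align*}
\frac{d^2}{40}=\frac d4H&\leq\sum_{a<b}\frac{f(t_a)-f(t_b)}{t_b-t_a}\leq\sum_{a<b}\frac1{(t_a+\eta)(t_b+\eta)}\\
&\leq\frac12\Bigl(H+\frac{2|\cN|}d\Bigr)^2\leq\frac12\Bigl(\frac d{10}+14\kappa d\Bigr)^2\leq\frac{d^2}{50},
\end{align*}
a contradiction. $\square$

\begin{lemma}
\label{lem_spacing}
Let $\cX$ be the set of linked pairs $(z,z')$ such that $z$ is upper, $z'$ is lower, and both lie in $[x-4\ell,x+4\ell]$. Then
$$ \frac1{z-z'}\leq C\ell\ \text{ for all }(z,z')\in\cX,\qquad \sum_{(z,z')\in\cX}\frac1{(z-z')^2}\leq C\ell^2\log(2\ell). $$
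\end{lemma}

\noindent\textit{Proof.}
We may assume that $\cX$ is not empty. Writing $\delta=z-z'$, we will show that
\begin{equation}
\label{onescale}
\sum_{(z,z')\in\cX}\frac t{\delta(\delta+t)^2}\leq C\ell^2\quad\text{for all }0<t\leq\ell .
\end{equation}
This implies the lemma. Indeed, $\delta\leq8\ell$ on $\cX$, and the choice $t=\delta/8$ gives $1/\delta\leq C\ell$. For $t=2^{-i}\ell$, \eqref{onescale} shows that the pairs with $4t<\delta\leq8t$ contribute at most $C\ell^2$ to $\sum\delta^{-2}$. Only $C\log(2\ell)$ values of $i\geq0$ are needed to cover $\cX$.

Let $z_+$ be the smallest upper point and $z_-$ the largest lower point. Both lie in $[x-4\ell,x+4\ell]$. For $\omega\in(z_--t,z_+)$ put
$$ u(z)=z-\omega>0\ \text{ for upper }z,\qquad u(z)=z-\omega-t<0\ \text{ for lower }z. $$
Let $\rho=2\ell$. Let $s(u)=u/\rho^2$ for $|u|\leq\rho$, and $s(u)=1/u$ otherwise. Then $|s|\leq1/\rho$ and $s$ is $\rho^{-2}$-Lipschitz. Define
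$$ r(z)=1/u(z),\qquad h(z)=r(z)-s(u(z)). $$
The function $h$ satisfies the assumptions of Lemma~\ref{lem_test}. It vanishes outside $J=[x-7\ell,x+7\ell]$, and $|h|\leq|r|$. As $\omega$ crosses its interval, $\sum_zh(z)$ goes continuously from $-\infty$ to $\infty$. We choose $\omega$ such that $\sum_zh(z)=0$.

Let $\cN$ be the family of elements of $\cP$ within distance $14\ell$ of $x$ or of $-x$. By~\eqref{mass} and symmetry, its size $N$ is at most $C\ell^2$. As $\cN$ is symmetric, every element of $\cN$ is linked to every element outside $\cN$. Lemma~\ref{lem_test} therefore reads
\begin{equation}
\label{tested}
\sum_{\{z,z'\}\subset\cN,\ z\sim z'}\frac{h(z)-h(z')}{z-z'}\leq\sum_{z\in\cP\cap J}h(z)V(z),
\end{equation}
where $V(z)=z-c-\sum_{z'\in\cP\setminus\cN}(z-z')^{-1}$.

Consider the right-hand side. By~\eqref{mass}, $V$ is $C$-Lipschitz on $J$, and $\omega\in J$. Since $u(z_+)+|u(z_-)|\geq t$, we have $|h|\leq2/t$ either on all the upper points or on all the lower points. As $\sum h=0$, this gives $t\sum|h|\leq4N$. Hence
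$$ \sum h(z)V(z)=\sum h(z)\bigl(V(z)-V(\omega)\bigr)\leq C\sum|h(z)|\bigl(|u(z)|+t\bigr)\leq CN .$$

Now consider the left-hand side. If $z$ and $z'$ are both upper or both lower, then
$$ \frac{h(z)-h(z')}{z-z'}\geq-r(z)r(z')-\frac1{\rho^2}. $$
If $z$ is upper and $z'$ is lower, then $u(z)+|u(z')|=\delta+t$, so
$$ \frac{r(z)-r(z')}\delta=-r(z)r(z')+\frac t{\delta\,u(z)|u(z')|}\geq-r(z)r(z')+\frac{4t}{\delta(\delta+t)^2}. $$
For such a pair, distinguishing the cases $\delta\geq t$ and $\delta<t\leq\rho/2$, we also have
$$ \frac{|s(u(z))-s(u(z'))|}\delta\leq\frac{\delta+t}{\rho^2\delta}\leq\frac2{\rho^2}+\frac t{\delta(\delta+t)^2}. $$
It remains to sum the products $r(z)r(z')$. An unlinked pair either consists of two zeros, and then $r(z)r(z')\geq0$, or is one of the disjoint pairs $\{y_k,-y_k\}$, and then $r(z)r(z')\geq-(r(z)^2+r(z')^2)/2$. Expanding the square and using $\sum h=0$, we get
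$$ \sum_{\{z,z'\}\subset\cN,\ z\sim z'}r(z)r(z')\leq\frac12\Bigl(\sum_{z\in\cN}r(z)\Bigr)^2=\frac12\Bigl(\sum_{z\in\cN}s(u(z))\Bigr)^2\leq\frac{N^2}{2\rho^2}. $$
Inserting these bounds into~\eqref{tested} yields
$$ 3\sum_{(z,z')\in\cX}\frac t{\delta(\delta+t)^2}\leq CN+\frac{3N^2}{2\rho^2}\leq C\ell^2, $$
which is~\eqref{onescale}. $\square$

\medskip
We now compare the step $\one_j$ with a ramp of width about $\ell$. Let $\psi(t)=\min(1,\max(t,0))$. For integers $p\geq0$ and $L\geq1$, define $a^{p,L}\in\R^m$ by
$$ a^{p,L}_k=\psi\Bigl(\frac{y_k-p}L\Bigr). $$
We say that $(p,L)$ is \emph{adjacent} to $c$ if $p-\lfloor x_c\rfloor$ and $L-\lfloor\ell_c\rfloor$ both belong to $\{0,1\}$. In this case $\ell/2\leq L\leq2\ell$ and $[p,p+L]\subset[x-3\ell,x+3\ell]$.

\begin{lemma}
\label{lem_cost}
There is an absolute constant $C_1$ with the following property. If $(p,L)$ is adjacent to $c$ and $b=\one_j-a^{p,L}$, then
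$$ M(b)\leq C_1L,\qquad Q(b)\leq C_1L^2\log(2m). $$
If $c$ is not active, then $b=0$.
\end{lemma}

\noindent\textit{Proof.}
For $z\in\cP$ let $\beta(z)=\ind\{z\text{ is upper}\}-\psi((z-p)/L)$. Then $\beta(y_k)=b_k$, $|\beta|\leq1$, and $\beta(z)=0$ for $z\leq0$. By Lemma~\ref{lem_location}, $\beta$ vanishes outside $[x-3\ell,x+3\ell]$. This gives the last claim and, by~\eqref{mass}, $|b|^2\leq C\ell^2$.

For a linked pair put $\Delta(z,z')=(\beta(z)-\beta(z'))/(z-z')$. The ratios $\alpha(b)/\alpha(y)$ are
$$ \Delta(y_k,y_l),\qquad\Delta(y_k,-y_l)+\Delta(y_l,-y_k),\qquad\Delta(y_k,0)\ \ (\nu\text{ times}). $$
As $\ell\leq20\sqrt m$, it suffices to show that $|\Delta|\leq C\ell$ and $\sum\Delta^2\leq C\ell^2\log(2\ell)$ over the linked pairs.

There are at most $C\ell^4$ pairs with both points in $[x-4\ell,x+4\ell]$. They satisfy $|\Delta|\leq2/\ell$, with an additional term $1/(z-z')$ for the pairs in $\cX$. Lemma~\ref{lem_spacing} gives the required bounds for them. Any other pair with $\Delta\neq0$ has one point $z$ with $|z-x|\leq3\ell$ and one point $z'$ with $|z'-x|>4\ell$. Then $|\Delta|\leq5/(|z'-x|+\ell)\leq1$. By~\eqref{mass}, these pairs contribute at most $C\ell^2$ to $\sum\Delta^2$. $\square$

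\medskip
We can now combine the probabilistic and the deterministic estimates.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_upper}.}
By~\eqref{pythagoras}, \eqref{reduction} and~\eqref{layer},
\begin{equation}
\label{start}
R(\hat B,B)-R_{\rm or}(B)=\E|\hat\xi-\xi|^2\leq\int_0^\infty\E\langle\varepsilon,\one_{j(c)}\rangle\dd c .
\end{equation}
Fubini's theorem applies because $j(c)=0$ for $c\geq y_1$ and $\E(|\varepsilon|y_1)<\infty$. We split $\one_{j(c)}$ into a ramp and a remainder, and begin with the remainder.

For integers $0\leq j\leq m$, $p\geq0$ and $1\leq L\leq21\sqrt m$, put
$$ w^{j,p,L}=\frac{\one_j-a^{p,L}}{2C_1L},\qquad\lambda_p=\sum_{k=1}^m\frac1{(1+|p-\E y_k|)^2}, $$
and define
$$ \Xi=1+\sum_{j,p,L}\lambda_p\,\ind\{M(w^{j,p,L})\leq1/2\}\exp\bigl(\langle\varepsilon,w^{j,p,L}\rangle-Q(w^{j,p,L})\bigr). $$
Since $\sum_p\lambda_p\leq4m$, Lemma~\ref{lem_exp} gives $\E\,\Xi\leq Cm^3$. Each $y_k$ is a $1$-Lipschitz function of $Z$, so $\E|y-\E y|^2\leq m$ by the Gaussian Poincar\'e inequality. Let
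$$ \Gamma=\log\Xi+\log\bigl(62m+|y-\E y|\bigr). $$
Then $\Gamma\geq\log(2m)$ and, by Jensen's inequality, $\E\,\Gamma\leq C\log(2m)$.

Let $c$ be active, let $(p,L)$ be adjacent to $c$, and let $w=w^{j(c),p,L}$. Some $y_k$ lies within $3\ell_c+1\leq61\sqrt m$ of $p$, so $\log(1/\lambda_p)\leq2\Gamma$. By Lemma~\ref{lem_cost}, $M(w)\leq1/2$ and $Q(w)\leq C\log(2m)$. The definition of $\Xi$ then gives
$$ \langle\varepsilon,w\rangle\leq\log\Xi+\log(1/\lambda_p)+Q(w)\leq C\Gamma. $$
When $c$ is not active, $w=0$. So for every level and every adjacent pair,
\begin{equation}
\label{remainder}
\langle\varepsilon,\one_{j(c)}-a^{p,L}\rangle\leq C\Gamma\,\ell_c\,\ind\{c\text{ is active}\}.
\end{equation}

To treat the ramp, we make it depend continuously on $y$. For $t\geq0$, let $A(t,x,\ell)$, with $x\geq0$ and $\ell\geq1$, be the bilinear interpolation in $(x,\ell)$ of the values $\psi((t-p)/L)$ at the integer points $(p,L)$. Its three partial derivatives are bounded by $1/\lfloor\ell\rfloor\leq2/\ell$. It vanishes at $t=0$, and it equals $\ind\{t>x\}$ when $|t-x|>3\ell$. Define
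$$ f^c_k(y)=A(y_k,x_c,\ell_c). $$
The vector $f^c$ is a convex combination of the $a^{p,L}$ with $(p,L)$ adjacent to $c$. So~\eqref{remainder} holds with $f^c$ in place of $a^{p,L}$.

By Lemma~\ref{lem_scale}, $f^c$ is Lipschitz and $|\partial f^c_k/\partial y_k|\leq C/\ell_c$ almost everywhere. This derivative vanishes unless $|y_k-x_c|\leq3\ell_c$, which by~\eqref{mass} happens for at most $C\ell_c^2$ indices. Thus~\eqref{ibp} gives
\begin{equation}
\label{ramp}
\E\langle\varepsilon,f^c\rangle=\E\dv f^c\leq C\,\E\bigl[\ell_c\,\ind\{c\text{ is active}\}\bigr].
\end{equation}
Finally, we insert~\eqref{remainder} and~\eqref{ramp} into~\eqref{start}. Since~\eqref{area} holds for every $y$,
$$ \E|\hat\xi-\xi|^2\leq C\,\E\Bigl[\Gamma\int_0^\infty\ell_c\,\ind\{c\text{ is active}\}\dd c\Bigr]\leq Cm\,\E\,\Gamma\leq Cm\log(2m).\quad\square $$

\noindent\textit{Proof of Theorem~\ref{thm_lower}.}
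The first inequality follows from~\eqref{twooracles}. For the second, fix $s,\tau>0$ and let $\theta=\tau(m,m-1,\dots,1)+s\gamma$, where $\gamma$ is a standard Gaussian vector. Let $B=O_1D_\theta O_2^T$, where $D_\theta$ is the $m\times n$ diagonal matrix with diagonal $\theta$, and $O_1,O_2$ are uniform orthogonal matrices, all these variables being independent. Given $\theta$, the matrix $B$ has law $\pi_{D_\theta}$. Put $\bar\xi=\E(\xi|Y,\theta)$ and $d_k=u_k^T\tilde Bv_k$. By Section~\ref{subsection_denoising}, $\E(B|Y,\theta)=Y[\bar\xi]$, and so
$$ \E\bigl[R(\tilde B,B)-R_{\rm eq}(B)\bigr]=\E\|\tilde B-Y[\bar\xi]\|_F^2\geq\E|d-\bar\xi|^2 .$$
If $O_1$ and $O_2$ were revealed, estimating $\theta$ would amount to estimating a Gaussian vector of covariance $s^2I_m$ in standard Gaussian noise. As $d$ is a function of $Y$, this gives $\E|d-\theta|^2\geq ms^2/(1+s^2)$.

It remains to show that $\E|\bar\xi-\theta|^2\leq\E|\xi-\theta|^2\to0$ as $\tau\to\infty$. By invariance, the last expectation can be computed with $O_1$ and $O_2$ equal to the identity. Fix $\gamma$ and $Z$. Then $Y$ is a bounded perturbation of a diagonal matrix whose singular values are at distance at least $\tau$ from each other and from $0$. By Wedin's perturbation bound, up to a common sign, $u_k$ and $v_k$ are within $O(1/\tau)$ of the $k$-th basis vectors. Since they are unit vectors, their $k$-th coordinates are $1+O(\tau^{-2})$. Hence
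$$ \xi_k=\sum_{i=1}^m\theta_i(u_k)_i(v_k)_i=\theta_k+O(1/\tau). $$
Moreover $\xi_k=y_k-u_k^TZv_k$, so Weyl's inequality gives $|\xi_k-\theta_k|\leq2\|Z\|_F+2s|\gamma|$. Dominated convergence proves the claim. By the triangle inequality in $L^2$, the supremum in the theorem is at least $ms^2/(1+s^2)$, and we let $s\to\infty$. $\square$

\section{Conclusion}

For an arbitrary $m\times n$ signal in Gaussian noise, the worst-case price of not knowing the best singular values lies between $\sigma^2m$ and $C\sigma^2m\log(2m)$. The upper bound is attained by Stein's correction followed by isotonic regression, with no rank, threshold or bandwidth to choose. Removing the logarithm remains open. The proof also relies on the exact density of the singular values, so unknown variance and non-Gaussian noise would require further arguments.

\end{document}
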